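\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Coresets for $k$-Means and $k$-Median in Low Dimension,\\
with an Application to Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Har-Peled and Mazumdar proved that $n$ points in $\R^d$ have a weighted
subset of size $O(k\eps^{-d}\log n)$ that preserves the price of every
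$k$-median or $k$-means solution up to a factor $1\pm\eps$. We show that a
coreset whose size is subquadratic in $1/\eps$ can be chosen
\emph{online}. Each arriving point is at once either discarded or kept with
a weight that never changes, and the kept points form a coreset at all
times. For grid points in fixed dimension, and up to polylogarithmic
factors, the size is $k/\eps$ when $d\le3$, which is optimal. When $d\ge4$
it is the smaller of $k\eps^{-2(d-1)/(d+1)}$ and
$k^{1+3/(d+3)}\eps^{-2d/(d+3)}$, and the last exponent of $\eps$ is optimal.

As an application, we determine the space needed to maintain coresets for
all sliding windows of a stream. For every fixed $d$ and every $k\ge2$ it is
$k\eps^{-\max\{1,\,2d/(d+3)\}}$, again up to polylogarithmic factors.
\end{abstract}

\section{Introduction}

In $k$-median clustering one places $k$ centers so as to minimize the total
distance from the input points to their nearest centers. In $k$-means
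clustering the distances are squared. We treat the two together, writing
$z=1$ for the first and $z=2$ for the second. A \emph{$(k,\eps)$-coreset} is
a weighted set on which every choice of $k$ centers has the same price as on
the input, up to a factor $1\pm\eps$. Har-Peled and Mazumdar \cite{HM04}
constructed coresets of size $O(k\eps^{-d}\log n)$ in $\R^d$, made of input
points with integer weights, and maintained them in a stream of insertions.

Their streaming algorithm keeps revising its choices, by merging old coresets
and replacing them with new ones. An \emph{online} coreset allows no
revision. The weight of a point is fixed when the point arrives, and the
weights given so far must form a coreset of the points seen so far. A single
weighted subset then summarizes every prefix of the input. Reversing time
turns prefixes into suffixes, which are what one needs when old data expires.

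\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|}
\hline
Problem & Previous Results & Our Results\\
\hline\hline
Online coreset, & $\tO(k\eps^{-2-z})$ \cite{WZZ23}
 & $\tO(k/\eps)$, optimal\\
$d\le3$ & $\tO(k^2\eps^{-2})$ \cite{CWZ23}
 & [Theorems \ref{thm:fast} and \ref{thm:lower}]\\
\hline
Online coreset, & as above
 & $\tO(k\eps^{-2(d-1)/(d+1)})$ [Theorem \ref{thm:fast}]\\
$d\ge4$ & & $\tO(k^{1+3/(d+3)}\eps^{-2d/(d+3)})$ (*)
 [Theorem \ref{thm:opt}]\\
\hline
Sliding windows & $\tO(k\eps^{-2-z})$ \cite{WZZ23}
 & $\tO(k\eps^{-\max\{1,2d/(d+3)\}})$, optimal (*)\\
(space) & & [Theorems \ref{thm:window} and \ref{thm:lower}]\\
\hline
\end{tabular}
\caption{Bounds for at most $N$ points on a grid of side $\Delta$ in fixed
dimension $d$. The $\tO$ notation, and the word ``optimal'', ignore powers of
$\log(N\Delta/\eps)$. (*) For $d\ge4$ these two algorithms take exponential
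time. Our other algorithms take polylogarithmic time per point.}
\label{tab:results}
\end{table}

\smallskip\noindent\textbf{Offline coresets.}
Har-Peled and Kushal \cite{HK07} removed the dependence on $n$. Random
sampling gives size $\tO(k/\eps^2)$ in fixed dimension \cite{FL11,CSS21}. In
unrestricted dimension the optimal size is known up to logarithms
\cite{HLW24,HHLX26}, but the hard instances need many dimensions. Huang et
al.\ \cite{HHHW23} settled $k$-median on the line and obtained size
$\tO(\sqrt d/\eps)$ for a single center. For $k,d\ge2$ we know of no
published bound below $\eps^{-2}$, even offline. The exponent $2d/(d+3)$ is
familiar from the related problem of preserving the sum of distances to a
hyperplane \cite{BLM89,Mat96,LLW23}.

\smallskip\noindent\textbf{Online coresets and sliding windows.}
Braverman et al.\ \cite{BDM20} showed, in numerical linear algebra, that
online coresets yield sliding window algorithms. Woodruff, Zhong and Zhou
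\cite{WZZ23} carried this over to clustering with size $\tO(k\eps^{-2-z})$.
They also proved a lower bound of $\Omega(k\eps^{-2}\log n)$ for online
coresets when the dimension is unrestricted. Online sensitivity sampling
gives $\tO(k^2\eps^{-2})$ points in fixed dimension \cite{CWZ23}. These
constructions pay $\eps^{-2}$ because they sample.

\paragraph{Our Results.}
Table \ref{tab:results} lists our bounds. Throughout, let
\[
 \alpha=\max\Bigl\{1,\frac{2d}{d+3}\Bigr\},\qquad
 \beta=\max\Bigl\{1,\frac{2(d-1)}{d+1}\Bigr\}.
\]
Thus $\alpha=\beta=1$ for $d\le3$, and $\alpha<\beta<2$ otherwise. We give an
online coreset of size $\tO(k\eps^{-\beta})$ that costs polylogarithmic time
per point, and for $d\ge4$ a second one of size
$\tO(k^{1+3/(d+3)}\eps^{-\alpha})$. As in \cite{HM04}, both consist of input
points with integer weights. For $k\ge2$ we prove a lower bound of
$k\eps^{-\alpha}$, up to logarithms. The online size is therefore settled for
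$d\le3$, and in every dimension when $k\ge2$ is polylogarithmic. For $d\ge4$
and large $k$ we leave a gap of at most $\min\{k^{3/(d+3)},\eps^{-2/d}\}$.
For sliding windows there is no such gap.

We split the input online into $\tO(k)$ buckets, using cell thresholds in the
manner of Frahling and Sohler \cite{FS05}, and halve each bucket repeatedly
with the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS21}.
Halving by discrepancy is a standard route to coresets \cite{KL19}, and
Dwivedi and Mackey \cite{DM21} used a version of this walk to thin samples
for kernel methods. The walk needs a vector for each point such that price
functions become linear functionals of small norm. Our main task is to
produce these vectors online.

Nikolov, Tang and Ullman \cite{NTU26} study such online factorizations for
general matrices, with losses polylogarithmic in the matrix size. For
clustering that logarithm is already about $k$, so we use the geometry
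instead. Price functions are locally differences of convex functions, and a
quadtree then gives the exponent $\beta$. To reach $\alpha$, we combine an
online form of the reweighting method of Chazelle and Welzl \cite{CW89} with
Minty's parametrization of a monotone map \cite{Min62}.

Section \ref{sec:reduce} reduces coresets to embeddings. Sections
\ref{sec:fast} and \ref{sec:opt} construct the two embeddings. Section
\ref{sec:stream} treats sliding windows, Section \ref{sec:lower} proves the
lower bound, and Section \ref{sec:concl} lists open questions.

\section{Preliminaries}

The input is a sequence $p_1,\dots,p_n$ of points of
$\{0,\dots,\Delta-1\}^d$, with repetitions allowed. It is fixed independently
of the coins of the algorithm. We write $P_t$ for the multiset of the first
$t$ points. We assume that $\Delta$ is a power of two, that $\eps\le1/2$, and
that a bound $N\ge\max\{n,k\}$ is known. Put $L=\lg(N\Delta/\eps)$. Constants
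may depend on $d$, the letter $c$ stands for a sufficiently large constant
that may differ between uses, and $\tO$ hides powers of $L$. \emph{With high
probability} means with probability at least $1-2^{-aL}$, for any constant
$a$ chosen in advance.

\begin{defn}[Clustering]
Let $\dd(p,C)$ be the distance from $p$ to the nearest point of $C$. The
\emph{price} of $C$ on a weighted set $P$ is
$\nu_C(P)=\sum_{p\in P}w(p)\,\dd(p,C)^z$. A \emph{center set} is a nonempty
set of at most $k$ points of $\R^d$, and $\opt(P)$ is the least price of a
center set.
\end{defn}

\begin{defn}[Coresets]
A weighted set $S$ is a \emph{$(k,\eps)$-coreset} of $P$ if
$|\nu_C(S)-\nu_C(P)|\le\eps\,\nu_C(P)$ for every center set $C$. A
\emph{prefix coreset} assigns integer weights $w_1,\dots,w_n\ge0$ to the
input so that, for every $t$, the weighted set $S_t$ formed by the first $t$
points is a $(k,\eps)$-coreset of $P_t$. Its \emph{size} is the number of
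nonzero weights. It is computed \emph{online} if $w_t$ is fixed before
$p_{t+1}$ is read.
\end{defn}

\begin{remark}
Some dependence on $\Delta$ is unavoidable. If $p_t=10^t$ on a line, each
point multiplies the price of $\{0\}$ by more than $9$, so every point must
be kept.
\end{remark}

\begin{lemma}\label{lem:test}
There is a family $\cC$ of $2^{O(kL)}$ center sets with the following
property. Let $P$ consist of $n\le N$ grid points, more than $k$ of them
distinct. Let $S$ be a weighted set of grid points of total weight
$(1\pm\eps/4)n$, with $\nu_C(S)=(1\pm\eps/2)\nu_C(P)$ for all $C\in\cC$. Then
$S$ is a $(k,\eps)$-coreset of $P$.
\end{lemma}

\begin{proof}
Let $R=c\Delta/\eps$. Let $\cC$ consist of the center sets that lie on a
lattice of spacing $2^{-cL}$, within distance $3R$ of the origin. Consider
any center set $C$. If all its points are farther than $R$ from the origin,
then $\dd(\cdot,C)^z$ varies over the grid by a factor of at most $1+\eps/4$,
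and the condition on the total weight suffices. Otherwise, centers farther
than $2R$ serve no grid point and can be dropped. Rounding the others to the
lattice changes each of the two prices by at most $\eps/20$. This suffices
because two distinct points of $P$ share a center, so that $\opt(P)\ge1/2$.
\end{proof}

Call a random variable $X$ \emph{$v$-subgaussian} if
$\E e^{uX}\le e^{u^2v/2}$ for all real $u$. In that case
$\Pr[|X|>a]\le2e^{-a^2/2v}$. If each $X_i$ is $v_i$-subgaussian conditioned
on the past, for fixed numbers $v_i$, then $\sum X_i$ is
$(\sum v_i)$-subgaussian.

The \emph{self-balancing walk} \cite{ALS21} gives signs to a fixed sequence
of vectors $v_1,v_2,\dots$ of norm at most $1$. Let $\gamma=cL$ and $e_0=0$.
At step $t$ put $b=\ip{e_{t-1}}{v_t}/\gamma$, draw $\sigma_t\in\{-1,1\}$ with
mean $-b$, and set $e_t=e_{t-1}+\sigma_tv_t$. If $|b|>1$ the step
\emph{fails}; we then set $\sigma_t=-b$ and go on. We include a short proof
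of the property we need.

\begin{lemma}[\cite{ALS21}]\label{lem:walk}
For every $t$ and every vector $u$, the variable $\ip u{e_t}$ is
$\gamma\|u\|^2$-subgaussian. Each step fails with probability at most
$2e^{-\gamma/2}$.
\end{lemma}

\begin{proof}
Write $v=v_t$ and $u'=u-\ip uv v/\gamma$. Then
$\ip u{e_t}=\ip{u'}{e_{t-1}}+(\sigma_t+b)\ip uv$. Given the past,
$\sigma_t+b$ has mean zero and lies in an interval of length $2$. Hoeffding's
lemma and induction give
$\E e^{\ip u{e_t}}\le\exp\bigl((\gamma\|u'\|^2+\ip uv^2)/2\bigr)$. The first
claim follows because
$\gamma\|u'\|^2\le\gamma\|u\|^2-(2-1/\gamma)\ip uv^2$. For the second, apply
the tail bound to $\ip{v_t}{e_{t-1}}$.
\end{proof}

\section{Coresets from Embeddings}\label{sec:reduce}

\subsection{Tame functions}

\begin{defn}[Tame function]
Let $K=(-d-1,d+2)^d$. A function $f:K\to\R$ with $f(0)=0$ is \emph{tame} if,
for some $\kappa=\kappa_f\ge1$, it is $(1/\kappa)$-Lipschitz and equals
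$g_1-g_2$, where $g_1$ and $g_2$ are convex and $\kappa$-Lipschitz.
\end{defn}

\begin{defn}[Embedding]
An \emph{embedding of length $s$ and cost $V$} for a family $\cF$ of tame
functions is a deterministic rule that assigns vectors
$\phi_1,\dots,\phi_m$ of norm at most $1$ to any sequence
$x_1,\dots,x_m\in[0,1)^d$ with $m\le s$. For each such sequence and each
$f\in\cF$ there must be a vector $\theta_f$ with
\[
 \|\theta_f\|^2\le V\qquad\text{and}\qquad
 \ip{\theta_f}{\phi_t}=f(x_t)\quad\text{for all }t.
\]
The embedding is \emph{online} if $\phi_t$ depends only on $x_1,\dots,x_t$.
\end{defn}

Consider a cube $Q=q+D[0,1)^d$ and a center set $C$. Let $k_Q$ be the number
of centers within distance $D$ of $q+DK$. Define
\[
 \lambda_{Q,C}=\begin{cases}cD\sqrt{1+k_Q}&z=1,\\
 cD\,(D+\dd(q,C))&z=2,\end{cases}
 \qquad
 f_{Q,C}(x)=\frac{\dd(q+Dx,C)^z-\dd(q,C)^z}{\lambda_{Q,C}}.
\]

\begin{lemma}\label{lem:tame}
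The function $f_{Q,C}$ is tame.
\end{lemma}

\begin{proof}
By scaling, assume $q=0$ and $D=1$. For $z=2$, the function
$\|x\|^2-\dd(x,C)^2$ is a maximum of affine functions, and so is convex. Both
$\|x\|^2$ and $\dd(x,C)^2$ are $O(1+\dd(0,C))$-Lipschitz on $K$, so we may
take $\kappa=1$.

For $z=1$, let $g(x)=\|x\|^2/2+\sum_y\|x-y\|$, where $y$ ranges over the
$k_Q$ nearby centers. For any other center $y$, the Hessian of $\|x-y\|$ is
at most the identity on $K$. Hence $g(x)-\|x-y\|$ is convex for every
$y\in C$, and so is the maximum $g(x)-\dd(x,C)$ of these functions. Now $g$
is $O(1+k_Q)$-Lipschitz and $\dd(\cdot,C)$ is $1$-Lipschitz, so we may take
$\kappa=\sqrt{1+k_Q}$.
\end{proof}

\subsection{The construction}

Fix an integer $s\ge cL^2/\eps$. Assume that for every cube $Q$ we have an
embedding of length $s$ and cost $V$ for the family
$\cF_Q=\{f_{Q,C}:C\in\cC\}$.

\paragraph{The opening.}
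As long as $P_t$ has at most $k$ distinct points, we record for each location
its number of occurrences and the total weight given to it. If the arrival of
$p_t$ makes the first number exceed $1+\eps/8$ times the second, then $w_t$
is their difference. Otherwise $w_t=0$. This keeps $O(kL/\eps)$ points, and
preserves every multiplicity, hence every price, up to $1\pm\eps/8$. After
the opening, $\opt(P_t)\ge1/2$.

\paragraph{Buckets.}
The remaining points are processed in \emph{epochs}. An epoch has a guess
$\omega$, initially $1/2$, and a fresh quadtree on $[0,\Delta)^d$, which
continues below side length $1$. A cell of side $D$ has \emph{capacity}
$T=\omega/(kD^z)$, and is \emph{full} once at least $T$ points have been
placed in it. Each point is placed in one cell, namely the largest cell that
contains it and is not full. The points placed in a cell during an epoch, if
there are any, form a \emph{bucket}. When the epoch has $ckL$ buckets, we
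double $\omega$ and start a new epoch. A cell with $T>N$ is never full, so
only $O(L)$ levels are used. None of this involves randomness.

\paragraph{Halving.}
In a bucket with $T\le s$, every point gets weight $1$. The other buckets are
\emph{large}. Consider a large bucket with cell $Q=q+D[0,1)^d$, and put
$m=\lceil\lg(T/s)\rceil$. Its points pass through \emph{stages}
$0,\dots,m-1$. A stage cuts the sequence it receives into consecutive
\emph{blocks} of $s$ points, the last of which may be shorter. On each block
it starts the embedding for $\cF_Q$ afresh, applied to the points $(p-q)/D$,
and runs a fresh walk on the vectors $(1,\phi_t)/\sqrt2$. A point moves to
the next stage if its sign is $1$, and gets weight $0$ otherwise. A point
that passes all the stages gets weight $2^m$.

If the embeddings are online, a point runs through this whole process on
arrival. Otherwise we run the stages one after another.

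\subsection{Proof of Correctness}

\begin{lemma}\label{lem:buckets}
There are $O(kL^2)$ buckets. Let $t$ be a time after the opening, let $C$ be
a center set, and put $\nu=\nu_C(P_t)$. Summing over the buckets that exist
at time $t$, we have
\[
 \sum T=O(t),\qquad
 \sum T\,(D+\dd(q,C))^z=O(L\nu),\qquad
 \sum T^2\lambda_{Q,C}^2=O(L\nu^2/k).
\]
\end{lemma}

\begin{proof}
Suppose that $\omega\ge\opt(P_t)$. Only $O(k)$ cells of side $D$ are within
distance $D$ of an optimal center. Any other full cell of side $D$
contributes at least $TD^z=\omega/k$ to the optimum, so there are at most $k$
of them. Every bucket other than the root has a full parent. The epoch
therefore has fewer than $ckL$ buckets, and does not end. Since $\opt(P_t)$
is nondecreasing, we always have $\omega\le2\,\opt(P_t)$. So there are $O(L)$
epochs, and their guesses up to time $t$ sum to at most $4\,\opt(P_t)$. In
particular, $\sum TD^z=O(L\nu)$.

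Charge the capacity of a bucket that is not a root evenly to the points of
its parent bucket, of which there are at least $T/2^z$. The roots have total
capacity $O(\opt(P_t)/\Delta^z)=O(t)$, and we charge them evenly to all of
$P_t$. Every point is charged $O(1)$, which gives the first bound. If a
bucket charges $p$, then $\dd(q,C)^z=O(\dd(p,C)^z+D^z)$, which gives the
second.

For $z=2$, the third bound follows from the second, since $TD^2=O(\nu/k)$.
For $z=1$, a center is counted in $k_Q$ for $O(1)$ cells of each level. An
epoch thus contributes $O((\omega/k)^2kL)$, and these terms form a geometric
series.
\end{proof}

\begin{lemma}\label{lem:blocks}
With high probability no step of any walk fails, and in every large bucket
stage $i$ has at most $2^{m-i+1}$ blocks and at most $2s$ points are kept.
\end{lemma}

\begin{proof}
We have $m=O(L)$, so there are $O(NL)$ steps. The input of a stage is
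determined by the earlier stages. After conditioning on them, Lemma
\ref{lem:walk} applies. With high probability no step fails and, by
considering the first coordinate, the signs of every block sum to $O(L)$ in
absolute value. The number $n_i$ of points that pass $i$ stages then
satisfies $n_0\le2^ms$ and $n_{i+1}\le n_i/2+O(L)\lceil n_i/s\rceil$. By
induction, $n_i\le(1+O(L/s))^i\,2^{m-i}s$ for $i\le m$. This is at most
$2^{m-i+1}s$, because $s\ge cL^2$.
\end{proof}

\begin{theorem}\label{thm:reduce}
Suppose that $s\ge cL^2/\eps$ and $V\le\eps^2s^2/(cL^3)$. With high
probability, the construction gives a prefix coreset of size $O(ksL^2)$. It
is online if the embeddings are.
\end{theorem}

\begin{proof}
The size follows from the last two lemmas. Fix a time $t$ after the opening.
For a large bucket $b$ and a function $f$ on the unit cube, let
\[
 X_b(f)=\sum_{i=0}^{m-1}2^i\sum_p\sigma_i(p)\,f\bigl((p-q)/D\bigr).
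\]
Here $p$ ranges over the points of $P_t$ in the first $2^{m-i+1}$ blocks of
stage $i$, and $\sigma_i(p)$ is the sign that $p$ gets there. One may think
of stage $i$ as changing the weight of $p$ from $2^i$ to
$2^i(1+\sigma_i(p))$. So in the event of Lemma \ref{lem:blocks}, the bucket
has error $X_b(1)$ in its total weight, and error
\[
 \dd(q,C)^z\,X_b(1)+\lambda_{Q,C}\,X_b(f_{Q,C})
\]
in the price of $C$.

We bound these variables without conditioning on that event. Expose the coins
bucket by bucket, stage by stage, and block by block. For $f\in\cF_Q$, the
signed sum over a block is the inner product of $\sqrt2\,(0,\theta_f)$ with
the state of its walk. The vector $\theta_f$, and the number of steps taken
by time $t$, are determined by the earlier stages. The sum is therefore
conditionally $2\gamma V$-subgaussian. Since
$\sum_{i<m}4^i2^{m-i+1}=O(T^2/s^2)$, the variable $X_b(f)$ is
$O(LVT^2/s^2)$-subgaussian. Likewise $X_b(1)$ is $O(LT^2/s^2)$-subgaussian.

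With high probability, then, $|X_b(1)|=O(LT/s)$ for all $b$ and $t$. By Lemma
\ref{lem:buckets}, the large buckets have error $O(Lt/s)$ in total weight,
and $\sum_b\dd(q,C)^z|X_b(1)|=O(L^2\nu/s)$ for every $C$.

By the same lemma, for fixed $C\in\cC$ the sum
$\sum_b\lambda_{Q,C}X_b(f_{Q,C})$ is $O(L^2V\nu^2/(ks^2))$-subgaussian. There
are $2^{O(kL)}$ pairs $(t,C)$. So with high probability this sum is
$O(L^{3/2}\sqrt V\,\nu/s)$ in absolute value for all of them.

Including the opening, the total weight and the prices of all $C\in\cC$ have
relative error at most $\eps/4$. Lemma \ref{lem:test} completes the proof.
\end{proof}

\section{A Fast Online Algorithm}\label{sec:fast}

Our first embedding works for all tame functions at once.

\subsection{The construction}

Let $J=\lceil\lg s\rceil$, and consider the dyadic subcubes of $[0,1)^d$ of
depth at most $J$. An arriving point $x$ \emph{occupies} the largest
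unoccupied cube that contains it, and we denote this cube by $B(x)$. If there
is none, we say that $x$ \emph{overflows}, and $B(x)$ is the cube of depth
$J$ that contains it.

Each cube $B=y+h[0,1)^d$ owns $d+1$ coordinates. If $B$ is $B(x)$ or one of
its ancestors, the vector of $x$ has the entries $(1,(x-y)/h)$ in these
coordinates. It also has a $1$ in a private coordinate, used by no other
point. All its other entries are zero. Finally we divide by
$\sqrt{(d+1)(J+1)+1}$.

\subsection{Proof of Correctness}

For a function $f$ and a cube $B$, let $a_B$ be a best affine approximation
to $f$ on $B$ in the supremum norm, and let $E_f(B)$ be its error.

\begin{lemma}\label{lem:affine}
If $f$ is tame, then $\sum_BE_f(B)^2=O(\min\{sh^2,h^{3-d}\})$ for any
collection of at most $s$ dyadic cubes of side $h$.
\end{lemma}

\begin{proof}
Clearly $E_f(B)=O(h/\kappa)$ and $E_f\le E_{g_1}+E_{g_2}$. So it suffices to
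show that a convex $\kappa$-Lipschitz function $g$ has
$\sum_BE_g(B)=O(\kappa h^{2-d})$, summing over all dyadic cubes of side $h$.

Let $y$ be the midpoint of $B$, and let $a$ be an affine function supporting
$g$ at $y$. The function $g-a$ is convex and nonnegative, and $B$ lies in the
convex hull of the points $y\pm dh\,\mathbf e_l$, for $l=1,\dots,d$. Hence
\[
 E_g(B)\le\sum_{l=1}^d
 \bigl(g(y+dh\,\mathbf e_l)-2g(y)+g(y-dh\,\mathbf e_l)\bigr).
\]
Along a row of cubes in direction $\mathbf e_l$, the $l$th summand telescopes
to at most $2d$ differences, each of size at most $dh\kappa$. There are
$h^{1-d}$ rows in each direction.
\end{proof}

\begin{lemma}\label{lem:tree}
The embedding above is online and has cost $O(s^{2-2/\beta}\log^2s)$.
\end{lemma}

\begin{proof}
Ignore the final division, which multiplies the cost by $O(J)$. In the
coordinates of an occupied cube $B$ with parent $B'$, let $\theta_f$ hold the
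coefficients of $a_B-a_{B'}$. These are $O(E_f(B'))$. For the root use those
of $a_B$, which are $O(1)$. In the private coordinate of $x$ put
$f(x)-a_{B(x)}(x)$. The inner product with the vector of $x$ telescopes to
$f(x)$.

The points that overflow contribute $O(s4^{-J})=O(1)$ to $\|\theta_f\|^2$. An
occupied cube has one occupant, and all its ancestors are occupied. Therefore
$\|\theta_f\|^2=O(1+\sum E_f(B)^2)$, where the sum is over the at most $s$
occupied cubes. By Lemma \ref{lem:affine}, each depth contributes $O(1)$ if
$d\le3$, and $O(s^{(d-3)/(d-1)})$ otherwise. In both cases this is
$O(s^{2-2/\beta})$.
\end{proof}

We can thus take $s=\tO(\eps^{-\beta})$ in Theorem \ref{thm:reduce}. A vector
has $O(J)$ nonzero entries, so a step of a walk takes $O(L)$ arithmetic
operations, on rationals of $O(L)$ bits if the normalization is applied to
the inner products only. Each stage stores just its current block.

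\begin{theorem}[Online coreset]\label{thm:fast}
For $k$-median and $k$-means in fixed dimension, a prefix coreset of size
$\tO(k\eps^{-\beta})$ can be computed online, with high probability. The
algorithm uses $\tO(k\eps^{-\beta})$ space and $O(L^2)$ operations per point.
In particular, the size is $\tO(k/\eps)$ for $d\le3$.
\end{theorem}

\section{The Optimal Exponent}\label{sec:opt}

In this section $d\ge4$. Cubes are wasteful when many points lie near a
surface along which $f$ bends. We replace them by neighborhoods that adapt to
the functions that have been approximated poorly so far.

Let $\cF$ be a finite family of tame functions. For each $f=g_1-g_2$ in $\cF$
and each $x$, choose subgradients $\nabla g_1(x)$ and $\nabla g_2(x)$ whose
difference $\nabla f(x)$ has norm at most $1/\kappa_f$. Limits along points
where both functions are differentiable will do. Put
$G_f=(\nabla g_1+\nabla g_2)/\kappa_f$. Then $\|G_f\|\le2$, and $G_f$ is
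monotone, that is, $\ip{x-y}{G_f(x)-G_f(y)}\ge0$.

Consider the remainder $r_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. We have
$|r_f(x,y)|\le2\|x-y\|/\kappa_f$. The corresponding remainder of $g_i$ lies
between $0$ and $\ip{x-y}{\nabla g_i(x)-\nabla g_i(y)}$, so also
$|r_f(x,y)|\le\kappa_f\ip{x-y}{G_f(x)-G_f(y)}$. Multiplying the two bounds,
\begin{equation}\label{eq:rem}
 r_f(x,y)^2\le2\,\|x-y\|\,\ip{x-y}{G_f(x)-G_f(y)}.
\end{equation}

\subsection{The construction}

We describe a \emph{round}, which handles $s'\le s$ consecutive points. Each
$f\in\cF$ has a mass $\mu_f\ge0$. The masses may increase between arrivals,
but $\sum_f\mu_f\le2$ whenever a point arrives. Let $G=\sum_f\mu_fG_f$, using
the current masses, and let $J=\lceil\lg s\rceil$. A point $x$ is processed
in two steps.

\paragraph{Choosing leaders.}
Each level $j=0,\dots,J$ has a set of \emph{leaders}, initially empty. For
$j<J$, the point $x$ looks for a leader $y$ of level $j$ with
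\begin{equation}\label{eq:close}
 \|x-y\|^2+2\ip{x-y}{G(x)-G(y)}\le4^{-j},
\end{equation}
and sets $y_j=y$. If there is none, or if $j=J$, then $x$ becomes a new leader
of level $j$ and $y_j=x$. Each leader owns $d+1$ coordinates for each level
at which it leads. Let $a_j$ be the vector with entries $(1,x-y_j)$ in the
coordinates of $y_j$ at level $j$, and zero elsewhere. Put
$u_j=a_j-a_{j-1}$, where $a_{-1}=0$.

\paragraph{Changing the basis.}
Each level also has a list $U_j$ of vectors, initially empty. Let
$A_j=I/s+\sum_{u\in U_j}uu^{T}$. If $u_j^TA_j^{-1}u_j>1$, we append $u_j$ to
$U_j$. This is the leverage test of online row sampling \cite{CMP16}. In
either case we can now write
\[
 u_j=\sum_{u\in U_j}\xi_{j,u}\,u+\zeta_j/\sqrt s,
 \qquad\text{with }\|\xi_j\|^2+\|\zeta_j\|^2\le1 .
\]
This is trivial if $u_j$ was appended. Otherwise take
$\xi_{j,u}=u^TA_j^{-1}u_j$ and $\zeta_j=A_j^{-1}u_j/\sqrt s$. The vector of
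$x$ is the concatenation of the pairs $(\xi_j,\zeta_j)$, divided by
$\sqrt{J+1}$. It is zero in all coordinates created later.

\subsection{Proof of Correctness}

Let $\Theta_f$ have the entries $(f(y),\nabla f(y))$ in the coordinates of
each leader $y$. Then $\ip{\Theta_f}{a_j}=f(x)-r_f(x,y_j)$, and so
$\sum_j\ip{\Theta_f}{u_j}=f(x)$. Define the \emph{load} of $f$ as
\[
 \ell_f=\sum_{j=0}^J\sum_{u\in U_j}\ip{\Theta_f}u^2 .
\]
To obtain $\theta_f$, put $\ip{\Theta_f}u$ against $\xi_{j,u}$. Against
$\zeta_j$ put the part of $\Theta_f/\sqrt s$ that belongs to levels $j-1$ and
$j$. Then multiply by $\sqrt{J+1}$. The inner product with the vector of $x$
is $f(x)$. Since a level has at most $s'$ leaders,
\begin{equation}\label{eq:norm}
 \|\theta_f\|^2=O\bigl(J\ell_f+J^2s'/s\bigr).
\end{equation}

\begin{lemma}\label{lem:round}
Let $\delta_{t,f}$ be the increase of $\ell_f$ caused by the $t$th point of a
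round, and let $\mu_{t,f}$ be the mass of $f$ when that point arrives. Then
$\delta_{t,f}=O(1)$, and
\[
 \sum_t\sum_f\mu_{t,f}\,\delta_{t,f}=O\bigl((s')^{1-3/d}\log s\bigr).
\]
\end{lemma}

\begin{proof}
Two leaders $x,y$ of a level $j<J$ violated \eqref{eq:close} when the later
one arrived. Each $G_f$ is monotone and masses only increase, so they still
violate it for the map $G$ used at the last arrival. The left side of
\eqref{eq:close} is at most $\|(x+G(x))-(y+G(y))\|^2$. Thus $x\mapsto x+G(x)$
sends the leaders to a $2^{-j}$-separated subset of a ball of constant
radius. Level $j$ therefore has $O(2^{jd})$ leaders. This also holds for
$j=J$.

The vectors of $U_j$ have norm $O(1)$, and together use $O(2^{jd})$
coordinates. Restrict $sA_j$ to these coordinates. Its determinant starts at
$1$ and more than doubles with each appended vector, while its eigenvalues
remain $O(s^2)$. Hence $|U_j|=O(\min\{s',2^{jd}\log s\})$.

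By \eqref{eq:rem} and \eqref{eq:close}, on the arrival of $x$ we have
$|r_f(x,y_j)|\le2\cdot2^{-j}$ and $\sum_f\mu_fr_f(x,y_j)^2\le8^{-j}$. Now
$\ip{\Theta_f}{u_j}=r_f(x,y_{j-1})-r_f(x,y_j)$ for $j\ge1$, and
$\ip{\Theta_f}{u_0}=O(1)$. Therefore
\[
 \ip{\Theta_f}{u_j}^2=O(4^{-j})\qquad\text{and}\qquad
 \sum_f\mu_f\ip{\Theta_f}{u_j}^2=O(8^{-j}).
\]
The first estimate gives $\delta_{t,f}=O(1)$. The second bounds the double
sum by $O(\sum_j|U_j|8^{-j})$. As $d\ge4$, the series
$\sum_j\min\{s',2^{jd}\}8^{-j}$ is dominated by the terms with
$2^{jd}\approx s'$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $\cF$ be a family of $M\ge2$ tame functions.
\begin{enumerate}
\item[(i)] It has an online embedding of length $s$ and cost
$O((\log M)^{3/d}s^{1-3/d}\log^2s)$.
\item[(ii)] It has an embedding of length $s$ and cost
$O(s^{1-3/d}\log^2s)$.
\end{enumerate}
\end{lemma}

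\begin{proof}
(i) Let $R=\lceil\ln M\rceil$. If $R\ge s$, orthonormal vectors have cost
$O(s)$, which is enough. Otherwise use at most $R$ rounds of at most
$s'=\lceil s/R\rceil$ points, on disjoint coordinates. Let $\ell_f$ now be
the load accumulated over all rounds so far, and put
\[
 \eta=\frac1{c\,(s')^{1-3/d}\log s},\qquad
 Z=\sum_fe^{\eta\ell_f},\qquad
 \mu_f=\frac{e^{\eta\ell_f}}{Z_0},
\]
where $Z_0$ is the value of $Z$ at the start of the current round.

We claim that $\sum_f\mu_f\le2$ throughout a round. Suppose that this holds
at the first $t$ arrivals. Lemma \ref{lem:round} then applies to these
points. In particular $\eta\delta_{i,f}\le1$, so
$e^{\eta\delta_{i,f}}\le1+2\eta\delta_{i,f}$ for $i\le t$. After the $t$th
point, the total mass is at most
$1+2\eta\sum_{i\le t}\sum_f\mu_{i,f}\delta_{i,f}\le2$, as claimed.

So $Z$ at most doubles in a round, and at the end $Z\le2^RM$. Every $f$ then
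has $\ell_f\le\eta^{-1}\ln Z=O(R\,(s/R)^{1-3/d}\log s)$. Sum \eqref{eq:norm}
over the rounds.

(ii) Fix the sequence of points. Let $Y\subseteq\R^{\cF}$ consist of the
vectors that dominate $(\|\theta_f\|^2)_f$ for some valid choice of the
$\phi_t$ and $\theta_f$. This set is convex. Indeed, given two choices and
$a\in[0,1]$, scale all vectors of the first by $\sqrt a$, scale those of the
second by $\sqrt{1-a}$, and concatenate.

For any probability vector $\mu$, run a single round with the constant masses
$\mu$. By Lemma \ref{lem:round} and \eqref{eq:norm}, this gives $y\in Y$ with
$\ip\mu y\le V_0$, where $V_0=O(s^{1-3/d}\log^2s)$. If $Y$ missed the set
$\{y:y_f\le2V_0\text{ for all }f\}$, a separating hyperplane would give a
probability vector $\mu$ with $\ip\mu y\ge2V_0$ on all of $Y$. This is a
contradiction.
\end{proof}

For $\cF_Q$ we have $\log M=O(kL)$. The hypothesis of Theorem
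\ref{thm:reduce} then holds with $s^{1+3/d}=\tO(k^{3/d}\eps^{-2})$ in case
(i), and with $s^{1+3/d}=\tO(\eps^{-2})$ in case (ii). The online algorithm
keeps a mass for every set in $\cC$, so its running time is exponential in
$k$.

\begin{theorem}[Optimal exponent]\label{thm:opt}
Consider $k$-median or $k$-means in fixed dimension $d\ge4$.
\begin{enumerate}
\item[(i)] A prefix coreset of size $\tO(k^{1+3/(d+3)}\eps^{-2d/(d+3)})$ can
be computed online, with high probability.
\item[(ii)] Every input has a prefix coreset of size
$\tO(k\eps^{-2d/(d+3)})$.
\end{enumerate}
\end{theorem}

\section{Streaming}\label{sec:stream}

A \emph{suffix coreset} is a prefix coreset of the reversed sequence, stored
with the arrival times of its points. Its restriction to the last $w$
arrivals is a coreset for that window, for every $w$. Two facts follow from
the definition. Suffix coresets of consecutive pieces of a stream concatenate
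to a suffix coreset of the whole. A suffix coreset of a suffix coreset is
again one, and the approximation factors multiply.

We can therefore merge and reduce \cite{BS80}, as in
\cite{HM04,BDM20,WZZ23}. Cut the stream seen so far into pieces whose lengths
are distinct powers of two, and keep a suffix coreset of each. When two
pieces have the same length, concatenate their coresets and \emph{reduce} the
result with accuracy $\eps'=\eps/(cL)$. To reduce, regard a point of weight
$w$ as $w$ consecutive copies, and find a prefix coreset of the reversed
sequence. A point takes part in $O(L)$ reductions, so the final error is at
most $\eps$. The total weight of a piece stays below twice its length.

Suppose that we reduce with Theorem \ref{thm:fast}, using fresh coins and
generating the copies one at a time. A reduction then takes $O(L^2)$
operations per point of the original piece, and $\tO(k\eps^{-\beta})$ space.

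For $d\ge4$ we can instead enumerate all integer weightings of the size given
by Theorem \ref{thm:opt}(ii), and check each prefix of the reversed sequence.
If the prefix has at most $k$ distinct points, we check their multiplicities.
Otherwise we check the conditions of Lemma \ref{lem:test}, enumerating $\cC$
with $O(kL)$ bits. The proof of Theorem \ref{thm:reduce} shows that some
weighting passes, with enough slack in the prices that $O(L)$ bits of
precision suffice.

\begin{theorem}[Sliding windows]\label{thm:window}
For $k$-median and $k$-means in fixed dimension, one can maintain a weighted
subset of a stream whose restriction to every window of most recent points is
a $(k,\eps)$-coreset of that window. This can be done
\begin{itemize}
\item in $\tO(k\eps^{-\beta})$ space, with $O(L^3)$ amortized operations per
point; or
\item in $\tO(k\eps^{-\alpha})$ space, if time is not restricted.
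\end{itemize}
The guarantee holds at all times, with high probability.
\end{theorem}

A nonnegative nonincreasing function of age is a nonnegative combination of
windows. The same subset therefore serves every such decay function, even one
chosen at query time.

\section{Lower Bounds}\label{sec:lower}

A \emph{summary} is a string, computed from the input, from which
$\nu_C(P_t)$ can be estimated up to $1\pm\eps$ for all $t$ and $C$ at once,
with probability at least $2/3$. Suppose that $H$ inputs are such that no
table of estimates is correct for two of them. By averaging over the coins, a
summary then needs $\lg H-O(1)$ bits. We give two such families. We assume
that $k\ge2$ and that $\eps$ is below a small constant.

\paragraph{Encoding in time.}
Use the locations $0,1,\dots,k$ on a line, and let $m=\lfloor1/(3\eps)\rfloor$.
For each $i=1,\dots,k$, the input has $m$ consecutive pairs of points, each
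either $(0,i)$ or $(i,0)$. Placing centers at all locations except $i$
reveals exactly how often $i$ occurs in each prefix. So all $2^{km}$ inputs
are distinguished.

\paragraph{Encoding in space.}
Let $d\ge4$. We use an $L_2$ argument over hyperplanes, in the spirit of
\cite{BLM89,LLW23}. Put $r=d+4$. Let $\pi$ be the signed measure obtained
from a unit mass at the origin by taking differences with the steps
$\mathbf e_1,2\mathbf e_1,\dots,2^{r-1}\mathbf e_1$. It has $2^r$ atoms, each
of mass $\pm1$. The integral of a smooth function against $\pi$ is at most a
constant times its largest $r$th derivative nearby.

For $i\in\{1,\dots,M\}^d$, let $\pi_i$ be the translate of $\pi$ by $bi$,
where $b$ is a large constant. A sign vector $\chi$ defines a \emph{group} of
points, namely the positive atoms of all the $\chi_i\pi_i$. A group lies in
a ball about the origin of radius $\rho=\Theta(M)$. Two groups differ by a
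measure $\Pi=\sum_iv_i\pi_i$, where $v=(\chi-\chi')/2$.

\begin{lemma}\label{lem:pair}
If $v\ne0$ and $M$ is large, there are two centers within distance
$O(M\log^2M)$ of the origin whose prices on the two groups differ by
$\Omega(M^{z-3/2}\|v\|)$.
\end{lemma}

\begin{proof}
If a finitely supported signed measure $\psi$ on the line annihilates affine
functions, then integrating by parts twice gives
$\int(\int|y-\tau|\,d\psi(y))^2d\tau=\frac13\iint|y-y'|^3\,d\psi\,d\psi$.
Apply this to the projection of $\Pi$ on a uniformly random unit vector $u$.
For a constant $c_d>0$,
\[
 \E_u\int\Bigl(\int|\ip uy-\tau|\,d\Pi(y)\Bigr)^2d\tau
 =c_d\sum_{i,j}v_iv_j\iint\|y-y'\|^3\,d\pi_i\,d\pi_j .
\]
For $i=j$ the double integral is a positive constant independent of $b$, by
the same identity for $\pi$. For $i\ne j$ it is $O((b\|i-j\|)^{-d-1})$. So
for large $b$ the right side is $\Omega(\|v\|^2)$. The inner integral on the
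left vanishes for $|\tau|>\rho$. Hence some hyperplane meeting the ball has a
distance function $h$ with $|\int h\,d\Pi|=\Omega(\|v\|/\sqrt M)$.

Let $u$ be its unit normal, let $q$ be one of its points in the ball, and put
$R=20\rho$. For $\sigma\in(0,1]$, the prices of the centers
$q\pm(R/\sigma)u$ differ by $R^z\sigma^{1-z}\Psi(\sigma)$, where
\[
 \Psi(\sigma)=\frac1\sigma\int
 \Bigl(1-\frac{2\sigma h(y)}R+\frac{\sigma^2\|y-q\|^2}{R^2}\Bigr)^{z/2}d\Pi(y).
\]
Since $\Pi$ has total mass zero, $\Psi$ is analytic on the complex disk
$|\sigma|\le2$, and is $O(M^d)$ there. Moreover,
$|\Psi(0)|=(z/R)|\int h\,d\Pi|=\Omega(M^{-3/2}\|v\|)$.

A Taylor polynomial of degree $\ell=O(\log M)$ approximates $\Psi$ on $[0,1]$
to within $M^{-2}$. By Markov's inequality for polynomials, its derivative on
$[0,1]$ is at most $2\ell^2$ times its maximum modulus there. It therefore
attains at least half of that maximum on $[1/(4\ell^2),1]$. Some $\sigma$ in
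this interval thus has $|\Psi(\sigma)|=\Omega(M^{-3/2}\|v\|)$.
\end{proof}

Place $\lfloor k/2\rfloor$ groups along a line, $cM\log^2M$ apart. Draw their
signs jointly from a binary code with relative distance $1/4$ and
$2^{\Omega(kM^d)}$ words. Consider two code words, with difference vector
$v_g$ in group $g$. Since $\|v_g\|\le M^{d/2}$, we have
$\sum_g\|v_g\|=\Omega(kM^{d/2})$.

Split the groups with $v_g\ne0$ according to the sign of the difference in
Lemma \ref{lem:pair}. In the class with the larger total, give each group its
pair of centers. Give every other group one center at distance $20\rho$ from
its origin. The difference on such a group is
$O(M^d\cdot M^{z-r})=O(M^{z-4})$. By the spacing, each group is served by its
own centers. The two prices therefore differ by $\Omega(kM^{z+(d-3)/2})$,
while both are $O(kM^{d+z}\log^4M)$. So the inputs are distinguished for some
$M=\Theta\bigl((\eps\log^4(1/\eps))^{-2/(d+3)}\bigr)$.

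A prefix coreset is a summary with $O(L)$ bits per point, and reversing the
inputs exchanges prefixes with windows. We have proved the following.

\begin{theorem}\label{thm:lower}
Let $d$ be fixed, let $k\ge2$, and let $\eps$ be sufficiently small. Suppose
that $\Delta\ge k/\eps$ and $N\ge k/\eps^2$. For both $k$-median and
$k$-means, a summary needs $\Omega(k\eps^{-\alpha}/\log^8(1/\eps))$ bits. The
same holds for summaries of all sliding windows. In the worst case a prefix
coreset, online or not, needs $k\eps^{-\alpha}/L^{O(1)}$ points.
\end{theorem}

\section{Conclusions}\label{sec:concl}

In fixed dimension, irrevocable choices do not raise the exponent of $1/\eps$
in the size of a prefix coreset. Some questions remain.
\begin{enumerate}
\item Is there an online coreset of size $\tO(k\eps^{-2d/(d+3)})$ for $d\ge4$
and all $k$? It would suffice to remove the dependence on $M$ from Lemma
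\ref{lem:embed}(i).
\item Can the exponent $2d/(d+3)$ be attained online in polylogarithmic time
per point?
\item What is the optimal size when each input point may depend on the
weights chosen so far?
\end{enumerate}

\end{document}
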